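# A One-Inequality Analysis of Learning with Multi-Valued Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-ary winnow algorithm of Obradovic and Parberry learns the weights and thresholds of a $k$-valued neuron. Its mistake bound was obtained by reduction to Littlestone's analysis of the binary algorithm. A direct proof is given here, based on a single inequality about a single mistake. For the same algorithm and learning parameter, the leading constant falls from 14 to 8 and one term of the bound disappears. As a consequence, one neuron attains the better bound for which a circuit of depth 4 was used. A proof of the $k$-ary perceptron convergence theorem is included for completeness.

## 1 Introduction

Obradovic and Parberry [9] gave two algorithms for learning $k$-ary weighted multilinear threshold functions, one additive and one multiplicative. They proved that the first terminates. Their main quantitative result (Theorem 4.6 of [9]) is that the second, the $k$-ary winnow algorithm, learns an $n$-input positive function of separation $\lambda$, height $h$ and width $d$ with at most

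$$\left(\frac{14d^2\log((k-1)(n+k-2))}{\lambda^2}+\frac{5d}{\lambda}\right)(k-1)h+\frac{8d^2}{\lambda^2} \tag{1}$$

mistakes. Their proof invokes a theorem of Littlestone [6] and its extension to non-Boolean inputs [7]. Here we prove the smaller bound

$$\frac{8d^2}{\lambda^2}\Big(1+(k-1)h\ln\big((k-1)(n+k-2)\big)\Big) \tag{2}$$

without using any earlier result on learning. The tool is a relative entropy potential, which is standard [1,4,5,7]. Our contribution is a normalization under which one short calculation handles both kinds of mistake and gives the full bound.

Three sections follow. Section 2 fixes the model. Section 3 treats the $k$-ary perceptron algorithm by a classical argument. Section 4, which is independent of Section 3, proves (2) and compares the proof with earlier ones.

## 2 The Learning Framework

Let $n,b\ge1$ and $k\ge2$ be integers, and let $X=\{0,\dots,b\}^n$. The principal case is $b=k-1$, and $b=1$ gives binary inputs. A *$k$-ary perceptron* with weights $w_1,\dots,w_n$ and thresholds $t_1\le\dots\le t_{k-1}$ responds to $x\in X$ with the value $p\in\{0,\dots,k-1\}$ for which

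$$t_p\le w\cdot x<t_{p+1}.$$

Here $t_0=-\infty$, $t_k=\infty$, and $w\cdot x$ always means $\sum_{i=1}^n w_ix_i$. A function $f$ computed in this way is a *$k$-ary weighted multilinear threshold function*, and the weights and thresholds are a *representation* of it. We write $(v,r)$ for a representation of the function being learned, so that $f(x)\ge j$ iff $v\cdot x\ge r_j$.

Both algorithms have the form shown in Figure 1, with the inputs taken in any order.

```
procedure learn
  initialize;
  repeat
    for each x in X do
      p := response of the current perceptron to x;
      if f(x) > p then update(x, p+1, +1);
      if f(x) < p then update(x, p, -1)
  until the current perceptron computes f.
```

Figure 1: The Common Learning Loop.

A *mistake* is a call update$(x,j,s)$. At each mistake $1\le j\le k-1$, and

$$\begin{aligned} w\cdot x<t_j\ \text{ and }\ f(x)\ge j &\qquad\text{if } s=+1,\\ w\cdot x\ge t_j\ \text{ and }\ f(x)<j &\qquad\text{if } s=-1.\end{aligned}\tag{3}$$

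A pass without mistakes ends the loop, so any finite mistake bound implies termination. The *latency* is the unit-cost time spent on one input.

## 3 Convergence of the k-ary Perceptron Rule

The $k$-ary perceptron algorithm (Figure 4 of [9]) starts with all weights and thresholds zero. Its update adds $sx$ to $w$ and subtracts $s$ from $t_j$. The following is Theorem 3.3 of [9]. We claim no novelty for the proof, which combines the distance argument in Duda and Hart [3] with the use of integrality by Crammer and Singer [2] to keep thresholds in order.

**Theorem 3.1** *The $k$-ary perceptron algorithm terminates for every $k$-ary weighted multilinear threshold function.*

**Proof:** The thresholds remain integers, and an update moves one endpoint of the nonempty interval $[t_p,t_{p+1})$ inward by one. Hence they remain in order.

Let $R=nb^2+1$. Since $X$ is finite, we may lower the $r_j$ slightly and then scale $(v,r)$, without changing $f$, so that $|v\cdot x-r_j|\ge R$ for all $x$ and $j$. A mistake subtracts $a=s(x,-e_j)$ from $q=(v,r)-(w,t)$, where $e_j$ is the $j$th unit vector. By (3), $q\cdot a\ge R\ge\|a\|^2$, so $\|q-a\|^2\le\|q\|^2-R$. This can happen only finitely often. □

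## 4 A Mistake Bound for the k-ary Winnow Algorithm

A function $f$ is *positive and $(\lambda,h,d)$-separable*, where $0<\lambda\le1$, if it has a representation with all $v_i\ge0$ and $0<r_1\le\dots\le r_{k-1}$ that satisfies the following.

- *Separation:* $v\cdot x\le(1-\lambda)r_j$ whenever $f(x)<j\le k-1$.
- *Height:* $(v_1+\dots+v_n+r_{k-1}-r_1)/r_{k-1}\le h$.
- *Width:* $r_{k-1}/r_1\le d$.

Positivity of the thresholds is tacit in [9]. It cannot be dropped, since for $k=2$ the algorithm below always responds to the zero input with 0.

Throughout this section, let

$$m=n+k-2,\qquad \theta=bm,\qquad \varepsilon=\frac{\lambda}{2d}\le\frac12 .$$

For $x\in X$ and $1\le j\le k-1$, let $z(x,j)\in\{0,\dots,b\}^m$ consist of $x$, followed by $j-1$ zeros and then $k-1-j$ ones.

The algorithm keeps $m$ positive weights. The last $k-2$ are the gaps between its thresholds, which are always

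$$t_j=\theta-\sum_{i=j}^{k-2}w_{n+i}. \tag{4}$$

Its two procedures are shown in Figure 2. For $b=k-1$ this is the algorithm in Figure 7 of [9]. Its latency is $O(n+k)$.

```
procedure initialize
  for i := 1 to m do w_i := 1.

procedure update(x, j, s)
  z := z(x, j);
  for i := 1 to m do w_i := w_i * α^(s z_i / b).
```

Figure 2: The $k$-ary Winnow Procedures.

As in [9], we describe the target by its weights and threshold gaps. We also truncate these at the top threshold, a familiar step in threshold logic.

**Lemma 4.1** *If $f$ is positive and $(\lambda,h,d)$-separable, there is a vector $u\in[0,1]^m$ with $\sum_i u_i\le h$ such that, for every $z=z(x,j)$,*

$$u\cdot z\ge1\ \text{ if } f(x)\ge j,\qquad u\cdot z\le1-2\varepsilon\ \text{ if } f(x)<j.$$

**Proof:** Start with $u=(v_1,\dots,v_n,\ r_2-r_1,\dots,r_{k-1}-r_{k-2})/r_{k-1}$. Its entries are nonnegative with sum at most $h$, and

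$$u\cdot z=1+\frac{v\cdot x-r_j}{r_{k-1}}.$$

This is at least 1 if $f(x)\ge j$. Otherwise it is at most $1-\lambda r_j/r_{k-1}\le1-2\varepsilon$. Now replace each entry exceeding 1 by 1. The upper bounds persist. So does the lower bound: if $u\cdot z$ changes, then some replaced entry has $z_i\ge1$ and contributes at least 1 by itself. □

**Theorem 4.2** *With $\alpha=1+\lambda/(2d)$, the $k$-ary winnow algorithm learns any positive, $(\lambda,h,d)$-separable function with at most*

$$\frac{8d^2}{\lambda^2}\,(1+bh\ln\theta)$$

*mistakes.*

**Proof:** Take $u$ from Lemma 4.1, put $y_i=w_i/\theta$ and $\eta=\ln\alpha=\ln(1+\varepsilon)$, and define

$$\Phi=\sum_{i=1}^m\big((1-\varepsilon)y_i-u_i\ln y_i\big).$$

Each term is nonnegative, because $u_i\ln y_i\le u_iy_i/2\le(1-\varepsilon)y_i$. Initially every $y_i$ is $1/\theta$, so $b\Phi\le1-\varepsilon+bh\ln\theta$.

Consider a mistake $(x,j,s)$, and let $z=z(x,j)$. By (4), $y\cdot z-1=(w\cdot x-t_j)/\theta$. Therefore (3) and Lemma 4.1 give

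$$s\,(y\cdot z-1)\le0,\qquad s\,\big(u\cdot z-(1-\varepsilon)\big)\ge\varepsilon. \tag{5}$$

The update multiplies $y_i$ by $e^{s\eta z_i/b}$. Since $0\le z_i/b\le1$, convexity bounds this factor by $1+(e^{s\eta}-1)z_i/b$. The change in $\Phi$ thus satisfies

$$\begin{aligned}
b\,\Delta\Phi&\le(1-\varepsilon)(e^{s\eta}-1)\,y\cdot z-s\eta\,u\cdot z\\
&\le(1-\varepsilon)(e^{s\eta}-1-s\eta)-\varepsilon\eta &&\text{by (5), as } e^{s\eta}-1 \text{ has sign } s\\
&\le(1-\varepsilon)(e^{\eta}-1-\eta)-\varepsilon\eta &&\text{by the power series of } e^{s\eta}\\
&=\varepsilon-\varepsilon^2-\eta\ \le\ -\varepsilon^2/2 &&\text{as } \ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2.
\end{aligned}$$

Since $\Phi$ stays nonnegative, there are at most $(2/\varepsilon^2)(1-\varepsilon+bh\ln\theta)$ mistakes. Finally, $2/\varepsilon^2=8d^2/\lambda^2$. □

Taking $b=k-1$ gives (2). This is smaller than (1) whether the logarithm in (1) is binary or natural, so Theorem 4.6 of [9] follows in full. The proof leaves $2/\varepsilon\ge4$ to spare, so the bound also covers the number of distinct assignments, including the initial one. Taking $b=1$ gives Theorem 4.9 of [9]. Taking also $k=2$ gives the bound of Littlestone quoted there as Theorem 4.3.

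The earlier route to (1) has more parts. It converts $f$ to a binary slice function, compresses the inputs into $\{0\}\cup[1/(k-1),1]$, and matches the run with a run of binary winnow. It then needs Littlestone's theorem for such inputs [7]. Already in the Boolean case [6], that theorem rests on three estimates about the whole run:

1. Demotions ($s=-1$) are bounded in terms of promotions ($s=+1$).
2. No weight of the learner grows too large.
3. Some weight is large in terms of the two counts.

The resulting inequalities are then solved for the two counts and the constants are estimated.

We retain the gap vector of [9] and the convexity estimate of [6], but need none of these three statements. Truncating the target makes $\Phi$ nonnegative at *every* positive weight vector, so the learner's weights need no upper bound. The factor $1-\varepsilon$ in $\Phi$ is the midpoint of the gap $[1-2\varepsilon,1]$ in Lemma 4.1. It cancels the first-order term $s\eta$, after which the estimate for a demotion is dominated by the estimate for a promotion. The two kinds of mistake are therefore never counted separately.

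Up to a constant factor and an additive constant, $\Phi$ is the unnormalized relative entropy between $u/(1-\varepsilon)$ and $y$. Entropy measures of progress for winnow go back to Littlestone [7], and the closest precedent is Auer and Warmuth [1], who use this one for disjunctions. Gentile and Warmuth [4] and Sabato et al. [10] treat threshold functions by first bounding a surrogate loss, and Grove, Littlestone and Schuurmans [5] give a general construction of progress measures. Neither intermediate step is needed above. Manwani [8] applies relative entropy to a different, normalized algorithm for ordered thresholds.

To reduce the logarithm in (1), Theorem 4.10 of [9] encodes the inputs in binary, using a circuit of depth 4 and size $O(nk)$. The bound stated there holds without the circuit.

**Corollary 4.3** *Let $b=k-1$. A single $k$-ary perceptron learns any positive, $(\lambda,h,d)$-separable function with latency $O(n+k)$ and at most*

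$$\left(\frac{14d^2\log_2(n\log_2k+k-2)}{\lambda^2}+\frac{5d}{\lambda}\right)(k-1)h+\frac{8d^2}{\lambda^2}$$

*mistakes.*

**Proof:** Since $k-1\le m$, we have $\theta\le m^2$, and so $8\ln\theta\le16\ln m\le14\log_2m$. Also $m\le n\log_2k+k-2$. Apply Theorem 4.2. □

## 5 Conclusion

Every mistake of the $k$-ary winnow algorithm lowers one nonnegative quantity by at least $\lambda^2/(8d^2(k-1))$. This replaces both the reduction to binary winnow and the analysis of binary winnow. It proves the mistake bound of Obradovic and Parberry with smaller constants, and shows that their single-neuron algorithm already meets the bound they obtained with a depth 4 circuit.

## 6 References

1. Auer, P., and Warmuth, M.K., "Tracking the Best Disjunction," *Machine Learning,* vol. 32, pp. 127-150, 1998.

2. Crammer, K., and Singer, Y., "Pranking with Ranking," in *Advances in Neural Information Processing Systems 14,* pp. 641-647, 2001.

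3. Duda, R.O., and Hart, P.E., *Pattern Classification and Scene Analysis,* Wiley, New York, 1973.

4. Gentile, C., and Warmuth, M.K., "Linear Hinge Loss and Average Margin," in *Advances in Neural Information Processing Systems 11,* 1998.

5. Grove, A.J., Littlestone, N., and Schuurmans, D., "General Convergence Results for Linear Discriminant Updates," *Machine Learning,* vol. 43, pp. 173-210, 2001.

6. Littlestone, N., "Learning Quickly When Irrelevant Attributes Abound: A New Linear-threshold Algorithm," *Machine Learning,* vol. 2, pp. 285-318, 1988.

7. Littlestone, N., "Mistake Bounds and Logarithmic Linear-threshold Learning Algorithms," *Technical Report CRL-89-11,* University of California at Santa Cruz, 1989.

8. Manwani, N., "PRIL: Perceptron Ranking Using Interval Labeled Data," arXiv:1802.03873, 2018.

9. Obradovic, Z., and Parberry, I., "Learning with Discrete Multi-Valued Neurons," full version, Department of Computer Science, Penn State University. Preliminary version in *Proc. Seventh International Conference on Machine Learning,* 1990.

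10. Sabato, S., Shalev-Shwartz, S., Srebro, N., Hsu, D., and Zhang, T., "Learning Sparse Low-Threshold Linear Classifiers," arXiv:1212.3276, 2012.
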